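\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{^{\top}}

\begin{document}

\title{Sharp Limits on the Non-Monotonicity of Optimal Reinsurance for Collaborating Business Lines under Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much less risk an insurer may optimally retain after its reserves have grown. We use the diffusion dividend model of Boonen, Dela Vega and Garces, with cheap proportional reinsurance, costless capital transfers and line-specific ambiguity aversion, and we allow any number of lines. As the reserve rises towards the dividend barrier, the total retained risk premium never falls below $2(\sqrt2-1)\approx0.828$ times its value at a lower reserve. The retained volatility never falls by more than one half, and the Sharpe ratio of the retained business at most doubles. All three constants are best possible, already for two lines. Under nonnegative correlations, premium and volatility are monotone for any number of lines. In general, their largest relative falls are of exact order $r^2$, where $-r$ is the most negative correlation between disjoint sub-portfolios. Finally, one two-point inequality characterizes the uniform limits of premium curves, viewed as functions of the ratio of value to marginal value, when the number of lines is unrestricted. Some of these limits are monotone on no interval.
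\end{abstract}

\section{Introduction}

The joint choice of dividends and reinsurance is a long-studied extension of the problem of \citet{df57}. One of its basic conclusions is that a better capitalized insurer keeps more of its risk. For a single line with a diffusion reserve, \citet{ht99} show that the optimal retention increases with the reserve until no reinsurance is bought. \citet{fzs21} study a single line under model uncertainty, using the homothetic penalty of \citet{m04}.

With several lines, the insurer must also choose the composition of its retained business. The static version of this choice is the mean-variance problem of \citet{df40}; see also \citet{m56} and \citet{ps07}. Diffusion dividend problems for two lines that support each other by capital transfers are studied by \citet{gsz18} and, with reinsurance, by \citet{bdz25} and \citet{bd25}.

The closest work is \citet{bdg26}, where each of two correlated lines has its own ambiguity aversion. The first version of that paper states that both retentions increase with the reserve, that both stay constant once one of them reaches $1$, and that the worst-case distortion decreases. The revised version corrects this description. It obtains monotone retentions for nonnegative correlation (Proposition~3.5 there) and shows that a line may buy reinsurance again under negative correlation (Theorem~3.19 there). It also reports numerical examples in which the distortion increases.

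These findings raise the question of how much monotonicity survives. No bound holds line by line in general, since a line that is partly retained at one reserve level can be fully ceded at a higher one (Section~\ref{sec:neutral}). We therefore consider the retained business as a whole, measured by its risk premium $M$ and its volatility $S$. Without ambiguity, both increase with the reserve for every correlation matrix. With line-specific ambiguity, either can fall. We find the exact extent to which this can happen, and we know of no earlier bound of this kind.

Our results hold in the model of \citet{bdg26} with $n$ lines, at reserve levels up to the dividend barrier.
\begin{enumerate}
\item As the reserve rises, $M$ can shrink at most by the factor $2(\sqrt2-1)$, $S$ can shrink at most by the factor $1/2$, and $M/S$ can at most double. These constants do not depend on $n$ or on any parameter. Explicit two-line insurers show that none of them can be improved (Theorem~\ref{thm:main}).

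\item If all correlations are nonnegative, then $M$ and $S$ are nondecreasing for every $n$, although line-by-line monotonicity already fails for $n=3$. If the most negative correlation between disjoint sub-portfolios is $-r$, then the largest possible relative falls are of exact order $r^2$, uniformly in $n\ge2$ (Theorem~\ref{thm:corr}).

\item Viewed as a function of the ratio of value to marginal value, $M$ satisfies an explicit two-point inequality. Conversely, every curve on a compact interval that satisfies this inequality is a uniform limit of optimal curves, if $n$ may grow (Theorem~\ref{thm:char}). With enough lines, a nearly extremal fall can be repeated any number of times, and both the premium and the worst-case penalty can approach nowhere monotone functions of the reserve (Corollary~\ref{cor:rough}).
\end{enumerate}

Section~\ref{sec:model} sets up the model and its optimal strategy, and Section~\ref{sec:results} states the main results. Section~\ref{sec:neutral} treats the ambiguity-neutral benchmark, and Section~\ref{sec:num} evaluates our examples. The main results are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} contains closing remarks. The verification argument is in Appendix~\ref{app}.

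\section{Model}\label{sec:model}

\subsection{Problem Formulation}

Let $W_1,\dots,W_n$ be Brownian motions with a positive definite correlation matrix $(\rho_{ij})$. Line $i$ has risk premium (adjusted mean) $\mu_i>0$, volatility $\sigma_i>0$ and ambiguity aversion $\beta_i\ge0$. Write
\[
\mu:=(\mu_1,\dots,\mu_n)\T,\qquad \Sigma:=(\rho_{ij}\sigma_i\sigma_j)_{i,j},\qquad D:=\operatorname{diag}(\beta_i\sigma_i^2).
\]
Capital moves between the lines at no cost. As in \citet{bdg26}, only the aggregate reserve then matters, and dividends are paid through the line with the largest weight $a>0$. We therefore work directly with the aggregate reserve
\[
\dd X(t)=\mu\T\pi(t)\,\dd t-\sum_{i=1}^n\sigma_i\pi_i(t)\,\dd W_i(t)-\dd C(t),\qquad X(0-)=x.
\]
An admissible strategy $u=(\pi,C)$ consists of a progressively measurable retention vector $\pi(t)\in[0,1]^n$ and an adapted, nondecreasing, c\`adl\`ag dividend process with $C(0-)=0$ and $C(t)-C(t-)\le X(t-)$. The business stops at $\tau:=\inf\{t\ge0:X(t)\le0\}$.

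An admissible distortion is a progressively measurable process $\theta$ that satisfies Novikov's condition on finite horizons. Under the associated measure $\mathbb Q^\theta$, the processes $W_i-\int_0^\cdot\theta_i\,\dd t$ are Brownian motions with correlations $\rho_{ij}$. If $\beta_i=0$, we require $\theta_i\equiv0$ and read $\theta_i^2/\beta_i$ as $0$. For a discount rate $\delta>0$, a value function is a solution of $g(x)=\sup_u\inf_\theta J_g(x;u,\theta)$, where
\[
J_g(x;u,\theta):=\lim_{T\to\infty}\mathbb E^{\mathbb Q^\theta}\bigg[a\int_{[0,\tau\wedge T]}e^{-\delta t}\,\dd C(t)+\int_0^{\tau\wedge T}e^{-\delta t}g(X(t))\sum_i\frac{\theta_i(t)^2}{2\beta_i}\,\dd t\bigg].
\]
The HJB equation is
\begin{equation}\label{eq:hjb}
\max\Big\{\sup_{\pi\in[0,1]^n}\inf_\theta H(\pi,\theta),\ a-g'\Big\}=0,\qquad g(0)=0,
\end{equation}
where
\[
H(\pi,\theta):=\frac12\pi\T\Sigma\pi\,g''+\sum_i(\mu_i-\sigma_i\theta_i)\pi_i\,g'+\sum_i\frac{\theta_i^2}{2\beta_i}\,g-\delta g .
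\]

By an \emph{insurer} we mean a choice of $n$ and of parameters such that
\begin{equation}\label{eq:viable}
2\delta<\sum_{i=1}^n\frac{\mu_i^2}{\beta_i\sigma_i^2},
\end{equation}
where the sum is infinite if some $\beta_i=0$. If \eqref{eq:viable} fails, then $g(x)=ax$ solves \eqref{eq:hjb}, the reserve is paid out at once, and reinsurance plays no role.

\emph{From now on we take $\delta=1/2$.} This is a choice of time unit. Dividing $\mu$, $\Sigma$ and $\delta$ by $2\delta$ changes neither the solutions of \eqref{eq:hjb} nor the maximizing retentions.

\subsection{Verification Theorem}

Set $y=g/g'$ and $k=-gg''/(g')^2$, so that $\dd y/\dd x=1+k$. Minimizing over $\theta$ gives
\begin{equation}\label{eq:reduce}
\inf_\theta H(\pi,\theta)=\frac{g}{2y^2}\big(F_{y,k}(\pi)-y^2\big),\qquad F_{y,k}(\pi):=2y\,\mu\T\pi-\pi\T(k\Sigma+D)\pi .
\end{equation}
This is the logarithmic-derivative substitution that \citet{bdg26} use for two lines. The next two statements, proved in Appendix~\ref{app}, record the $n$-line form that we need. Let $\Psi(y,k):=\max_{\pi\in[0,1]^n}F_{y,k}(\pi)$.

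\begin{lemma}\label{lem:curve}
For $y>0$ and $k\ge0$, the maximizer $\pi(y,k)$ is unique, nonzero and continuous in $(y,k)$. The set $\{(y,k):\Psi(y,k)=y^2\}$ is the graph of a continuous nonincreasing function
\[
\kappa:(0,y^*]\to[0,\mu\T\Sigma^{-1}\mu],\qquad 0<y^*<\infty,
\]
which vanishes exactly at $y^*$. On $(0,y^*)$, with $\pi=\pi(y,\kappa(y))$,
\begin{equation}\label{eq:kappa}
\kappa'(y)=-\frac{2(y-\mu\T\pi)}{\pi\T\Sigma\pi}.
\end{equation}
The map $y\mapsto\pi(y,\kappa(y))$ is Lipschitz. Near $0$ it is linear and $\kappa$ is constant.
\end{lemma}

Extend $\kappa$ by $0$ beyond $y^*$. Define the increasing function $Y$ and the level $b^*$ by
\begin{equation}\label{eq:Y}
x=\int_0^{Y(x)}\frac{\dd y}{1+\kappa(y)},\qquad Y(b^*)=y^*.
\end{equation}

\begin{theorem}[Verification]\label{thm:verif}
The function $g(x):=ay^*\exp\big(\int_{b^*}^x\dd z/Y(z)\big)$ solves \eqref{eq:hjb} and satisfies $g=\sup_u\inf_\theta J_g$. The barrier strategy at $b^*$ with retention $\bar\pi(X)$ is optimal, and $\bar\theta(X)$ is a worst-case distortion, where
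\[
\bar\pi(x):=\pi\big(Y(x),\kappa(Y(x))\big),\qquad \bar\theta_i(x):=\frac{\beta_i\sigma_i\bar\pi_i(x)}{Y(x)}.
\]
Moreover, $g$ is the only concave solution of \eqref{eq:hjb} in $\mathrm C[0,\infty)\cap\mathrm C^2(0,\infty)$ whose derivative exceeds $a$ below some level $b\ge0$ and equals $a$ above it.
\end{theorem}

The last class is the one used in the verification theorem of \citet{bdg26}. For $n=2$, our results thus apply to the strategies that their theorem certifies.

\section{Sharp Bounds on the Optimal Retention}\label{sec:results}

For $0<x\le b^*$, define the retained risk premium, the retained volatility and the worst-case penalty rate by
\[
M(x):=\mu\T\bar\pi(x),\qquad S(x):=\sqrt{\bar\pi(x)\T\Sigma\bar\pi(x)},\qquad P(x):=\sum_i\frac{\bar\theta_i(x)^2}{2\beta_i}.
\]
Thus $M$ and $S$ are the drift and the volatility of the optimally controlled reserve under the reference model.

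\subsection{The Case of Arbitrary Correlations}

\begin{theorem}\label{thm:main}
For every insurer and all $0<x<\tilde x\le b^*$,
\begin{equation}\label{eq:main}
M(\tilde x)\ge2(\sqrt2-1)\,M(x),\qquad S(\tilde x)\ge\frac12\,S(x),\qquad \frac{M(\tilde x)}{S(\tilde x)}\le2\,\frac{M(x)}{S(x)}.
\end{equation}
If $M(\tilde x)<M(x)$, then $S(\tilde x)>S(x)$. None of the three constants in \eqref{eq:main} can be improved, even among insurers with two lines.
\end{theorem}

\begin{remark}
The extremal examples have one ambiguous line and one unambiguous line. In the example for the premium, the ambiguous line is held partly as a hedge. The insurer's effective risk aversion vanishes at the barrier, but its ambiguity aversion does not, so it gives up the hedge. In the example for the volatility, the insurer expands the ambiguous line for its premium, and this offsets the risk of the other line.
\end{remark}

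\subsection{The Case of Limited Hedging}

Define the \emph{hedging index} of an insurer as the smallest $r\ge0$ such that
\[
\xi\T\Sigma\zeta\ge-r\sqrt{\xi\T\Sigma\xi}\sqrt{\zeta\T\Sigma\zeta}\quad\text{for all }\xi,\zeta\in\mathbb R_+^n\text{ with disjoint supports.}
\]
Positive definiteness gives $r<1$. We have $r=0$ exactly when all $\rho_{ij}\ge0$. For two lines, $r=\max\{0,-\rho_{12}\}$.

\begin{theorem}\label{thm:corr}
\begin{enumerate}[label=(\roman*)]
\item For every insurer with hedging index $r$ and all $0<x<\tilde x\le b^*$,
\[
\frac{M(\tilde x)}{M(x)}\ge1-\frac{r^2}{3-r^2},\qquad \frac{S(\tilde x)}{S(x)}\ge2^{-r^2/(3-2r^2)}.
\]
In particular, $M$ and $S$ are nondecreasing if all correlations are nonnegative.
\item For every $r\in(0,1)$, there is a two-line insurer with $\rho_{12}=-r$ and $M(b^*)<(1-r^2/27)M(x)$ for some $x<b^*$. There is also one with $S(b^*)<(1-r^2/10)S(x)$ for some $x<b^*$.
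\end{enumerate}
\end{theorem}

\subsection{The Attainable Premium Curves}

\begin{definition}
A function $\varphi$ from a subset of $(0,\infty)$ to $[0,1]$ is \emph{consistent} if
\begin{equation}\label{eq:cons}
\big(\varphi(\tilde y)-\varphi(y)\big)^2\le\Big(\frac{\tilde y}{y}-1\Big)\big(1-\varphi(\tilde y)^2\big)\qquad\text{whenever }y<\tilde y .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:char}
Let $0<c_0<c_1<\infty$.
\begin{enumerate}[label=(\roman*)]
\item For every insurer, there is a consistent function $q$ on $(0,y^*]$ such that
\[
M(Y^{-1}(y))=\frac y2\big(1+q(y)^2\big).
\]
\item For every consistent $\varphi$ on $[c_0,c_1]$, there is a sequence of insurers, with $b^*>c_1$ and a growing number of lines, along which
\[
q\to\varphi,\qquad Y(x)\to x,\qquad M(x)\to\frac x2\big(1+\varphi(x)^2\big),\qquad P(x)\to\frac12\varphi(x)^2
\]
uniformly on $[c_0,c_1]$. Each insurer can be chosen with only one $\beta_i>0$.
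\end{enumerate}
Hence the uniform limits of $M\circ Y^{-1}$ on $[c_0,c_1]$, over all insurers with $y^*\ge c_1$, are exactly the functions $y(1+\varphi(y)^2)/2$ with $\varphi$ consistent.
\end{theorem}

\begin{corollary}\label{cor:rough}
\begin{enumerate}[label=(\roman*)]
\item For every $\varepsilon>0$ and integer $\ell\ge1$, there are an insurer with $2\ell+2$ lines and levels $x_1<\tilde x_1<\dots<x_\ell<\tilde x_\ell<b^*$ such that $M(\tilde x_i)<(2\sqrt2-2+\varepsilon)M(x_i)$ for all $i$.
\item Along some sequence of insurers with $b^*>2$, both $M$ and $P$ converge uniformly on $[1,2]$ to nowhere differentiable functions. These limits are monotone on no interval.
\end{enumerate}
\end{corollary}

\begin{remark}
The insurers constructed for Theorem~\ref{thm:char}(ii) and Corollary~\ref{cor:rough} have nearly singular correlation matrices. They show what cannot be proved in general and are not meant to be typical. All our examples have some $\beta_i=0$, but this is only a convenience. The quantities $y^*$, $\kappa(y)$ and $\pi(y,k)$ are strict level crossings or unique maximizers, so they depend continuously on $\beta$. The zeros can therefore be replaced by small positive numbers.
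\end{remark}

\section{The Case of No Model Uncertainty}\label{sec:neutral}

Suppose that $D=0$. For $y<y^*$, the optimal retention maximizes $2T\mu\T\pi-\pi\T\Sigma\pi$, where $T=y/\kappa(y)$ increases continuously from $0$ to $\infty$. The insurer thus follows the efficient frontier of \citet{df40}, and the following standard fact applies.

\begin{proposition}
If all $\beta_i=0$, then $M$ and $S$ are nondecreasing for every correlation matrix.
\end{proposition}

\begin{proof}
Let $(M,S)$ and $(\tilde M,\tilde S)$ correspond to $T<\tilde T$. Optimality gives $2T(\tilde M-M)\le\tilde S^2-S^2\le2\tilde T(\tilde M-M)$. Hence $\tilde M\ge M$ and $\tilde S\ge S$. The level $b^*$ is covered by continuity.
\end{proof}

Together with Theorem~\ref{thm:corr}, this shows that a fall in $M$ or $S$ requires both ambiguity and negative correlation.

\begin{remark}
Individual retentions need neither in order to fall. Take three lines with $\beta_i=0$, $\sigma_i=1$, $\rho_{12}=0$, $\rho_{13}=\rho_{23}=2/3$ and $\mu=(9,1,6)\T$. At $T=1/9$ the optimum is $(1,1/9,0)$, since there $T\mu-\Sigma\pi=(0,0,-2/27)$. At $T=2/9$ it is $(1,0,2/3)$, since there $T\mu-\Sigma\pi=(5/9,-2/9,0)$. Line~2 is thus fully ceded at the higher reserve level.
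\end{remark}

\section{Numerical Illustrations}\label{sec:num}

The following example can be checked by hand. Take $\mu=(3/4,1/5)\T$, $\sigma_1=\sigma_2=1$, $\rho_{12}=-0.8$ and $\beta=(0,1)$. At $y=1$ we have $\kappa=1$ and $\bar\pi=(1,1/2)$. At the barrier we have $y^*=25/16$ and $\bar\pi=(1,5/16)$. The retained premium falls from $0.85$ to $0.8125$.

Table~\ref{tab} compares the two-line examples of Section~\ref{sec:examples} with the better of the bounds in Theorems~\ref{thm:main} and~\ref{thm:corr}. The entries evaluate \eqref{eq:fallM} at $\alpha=2h/5$ and the limit \eqref{eq:fallS} at $s=2h/3$. These parameter choices are not optimized.

\begin{table}[ht]
\centering
\caption{Relative falls in the two-line examples, and upper bounds for any number of lines.}\label{tab}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Premium $M$}&\multicolumn{2}{c}{Volatility $S$}\\
$r$&Example&Bound&Example&Bound\\
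\midrule
0.60&2.0\%&13.6\%&6.9\%&10.4\%\\
0.80&4.4\%&17.2\%&14.5\%&22.7\%\\
0.96&9.8\%&17.2\%&28.2\%&42.4\%\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of the Inequalities in Theorem~\ref{thm:main}}\label{sec:ineq}

Fix $x\in(0,b^*]$. Write $y=Y(x)$, $k=\kappa(y)$, $\pi=\bar\pi(x)$, $M=M(x)$, $S=S(x)$ and
\[
q:=\frac1y\sqrt{\pi\T(k\Sigma+D)\pi}.
\]
The equation $F_{y,k}(\pi)=y^2$ becomes
\begin{equation}\label{eq:Mq}
2M=y(1+q^2).
\end{equation}
Optimality gives $\big(y\mu-(k\Sigma+D)\pi\big)\T(\xi-\pi)\le0$ for all $\xi\in[0,1]^n$. By \eqref{eq:Mq}, this is
\begin{equation}\label{eq:foc}
2y\,\mu\T\xi\le y^2(1-q^2)+2\,\pi\T(k\Sigma+D)\xi,\qquad \xi\in[0,1]^n.
\end{equation}
The choice $\xi=0$ shows that $q\le1$. Consequently,
\begin{equation}\label{eq:range}
y/2\le M\le y,\qquad yq\le M.
\end{equation}
Now let $x<\tilde x\le b^*$, and mark the quantities at $\tilde x$ with a tilde. Then $\tilde y>y$, $k\ge\tilde k$ and $k>0$.

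\medskip
\emph{The premium.} Apply \eqref{eq:foc} at $\tilde x$ with $\xi=\pi$. The Cauchy--Schwarz inequality and $\tilde k\le k$ give $\tilde\pi\T(\tilde k\Sigma+D)\pi\le\tilde y\tilde q\cdot yq$. Hence
\begin{equation}\label{eq:two}
2M-2yq\tilde q\le\tilde y(1-\tilde q^2).
\end{equation}
By \eqref{eq:range}, the left side is at least $2M(1-\tilde q)$. If $\tilde q<1$, it follows that $\tilde y(1+\tilde q)\ge2M$. The same holds if $\tilde q=1$, because $\tilde y>y\ge M$. Using \eqref{eq:Mq} at $\tilde x$, we obtain
\[
\frac{\tilde M}{M}\ge\frac{1+\tilde q^2}{1+\tilde q}=(1+\tilde q)+\frac2{1+\tilde q}-2\ge2\sqrt2-2 .
\]

\emph{The volatility.} Set
\[
z:=\frac{\tilde y}y,\quad A:=\frac{kS^2}{y^2},\quad B:=\frac{\sqrt{\pi\T D\pi}}y,\quad \Delta:=\frac{\sqrt{\tilde\pi\T D\tilde\pi}}y-zB,\quad E:=\frac{2\tilde S}S-1 .
\]
Then $A+B^2=q^2$, so $0<A\le1-B^2$. Apply \eqref{eq:foc} at $x$ with $\xi=\tilde\pi$, and use the Cauchy--Schwarz inequality separately for $\Sigma$ and $D$. This yields
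\begin{equation}\label{eq:up}
\frac{2\tilde M}y\le1-B^2+AE+2zB^2+2B\Delta .
\end{equation}
On the other hand, $2\tilde y\tilde M\ge\tilde y^2+\tilde\pi\T D\tilde\pi$ by \eqref{eq:Mq}, that is,
\[
\frac{2\tilde M}y\ge z+zB^2+2B\Delta+\frac{\Delta^2}z .
\]
The two bounds give $AE\ge(z-1)(1-B^2)+\Delta^2/z$. Dividing by $A$, we get
\begin{equation}\label{eq:E}
E\ge z-1+\frac{\Delta^2}{zA},\qquad\text{and in particular}\qquad \frac{\tilde S}S\ge\frac z2>\frac12 .
\end{equation}

\emph{The Sharpe ratio.} By the AM-GM inequality, $A\le1-B^2$ and \eqref{eq:E},
\[
2B\Delta\le zA+\frac{B^2\Delta^2}{zA}\le A+(z-1)(1-B^2)+B^2(E-z+1).
\]
Substituting this into \eqref{eq:up} and using $z-1\le E$, we find
\[
\frac{2\tilde M}y\le1+q^2+(z-1)+q^2E\le(1+q^2)(1+E)=\frac{2M}y\cdot\frac{2\tilde S}S .
\]
This is the third inequality in \eqref{eq:main}.

\medskip
Finally, adding $F_{y,k}(\pi)\ge F_{y,k}(\tilde\pi)$ and $F_{\tilde y,\tilde k}(\tilde\pi)\ge F_{\tilde y,\tilde k}(\pi)$ gives
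\[
2(\tilde y-y)(\tilde M-M)+(k-\tilde k)(\tilde S^2-S^2)\ge0 .
\]
Hence $\tilde M<M$ forces $\tilde S>S$. \qed

\subsection{Proof of Sharpness in Theorem~\ref{thm:main} and of Theorem~\ref{thm:corr}(ii)}\label{sec:examples}

By Lemma~\ref{lem:curve}, if $\pi$ maximizes $F_{y,k}$ with value $y^2$, then $\pi=\bar\pi(Y^{-1}(y))$. This reserve level is below $b^*$ if $k>0$, and it equals $b^*$ if $k=0$. To compute values we use the identity
\begin{equation}\label{eq:euler}
F_{y,k}(\pi)=y\mu\T\pi+\tfrac12\pi\T\nabla F_{y,k}(\pi).
\end{equation}

Given $r\in(0,1)$, let $h\in(0,1)$ solve $r=2h/(1+h^2)$. Then $r/2<h<r$ and $h(1-rh)=r-h$. Both examples have $n=2$, $\sigma_1=\sigma_2=1$, $\rho_{12}=-r$ and $\beta_1=0$, so \eqref{eq:viable} holds.

\medskip
\emph{A fall in the premium.} Let $0<\alpha<h$, and take
\[
\mu=(1-\alpha/r,\ \alpha)\T,\qquad \beta_2=1 .
\]
For $y=1$, $k=(h-\alpha)/(r-h)>0$ and $\pi=(1,h)$, we have
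\[
\tfrac12\nabla F_{y,k}(\pi)=\big(\mu_1-k(1-rh),\ \alpha+k(r-h)-h\big)=\big(\alpha/h-\alpha/r,\ 0\big).
\]
The first entry is positive, so $\pi$ is the maximizer. By \eqref{eq:euler}, its value is $1+\alpha(h+1/h-2/r)=1$. Hence $\bar\pi(x)=(1,h)$ at $x=Y^{-1}(1)<b^*$.

Next, let $\tilde y:=2\mu_1/(1-\alpha^2)$. Using $2/r=h+1/h$, we obtain
\[
h-\alpha\tilde y=\frac{(h-\alpha)^2}{h(1-\alpha^2)}>0 .
\]
Thus $(1,\alpha\tilde y)$ is feasible and maximizes $F_{\tilde y,0}$, with value $2\mu_1\tilde y+\alpha^2\tilde y^2=\tilde y^2$. It is therefore $\bar\pi(b^*)$, and
\begin{equation}\label{eq:fallM}
1-\frac{M(b^*)}{M(x)}=\frac{\alpha(h-\alpha)^2}{h(1-\alpha^2)M(x)},\qquad M(x)=1-\frac{\alpha(1-h^2)}{2h}<1 .
\end{equation}
As $h\uparrow1$, the relative fall tends to $\alpha(1-\alpha)/(1+\alpha)$. For $\alpha=\sqrt2-1$ this equals $3-2\sqrt2$, so the first constant in \eqref{eq:main} is sharp. For any $h$ and $\alpha=h/3$, the relative fall exceeds $4h^2/27>r^2/27$.

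\medskip
\emph{A fall in the volatility.} Let $0<s\le h$ and $v:=1-2rs+s^2>0$. For small $\varepsilon>0$, take
\[
\mu_1=\varepsilon(1-rs),\qquad \mu_2=\frac{1-\mu_1}s,\qquad \beta_2=\frac{1-\varepsilon v}{s^2}.
\]
The gradient of $F_{1,\varepsilon}$ vanishes at $(1,s)$, and the value there is $\mu_1+\mu_2s=1$. At $x=Y^{-1}(1)<b^*$ we therefore have $M(x)=1$ and $S(x)=\sqrt v$.

Since $1-\mu_2^2/\beta_2=\varepsilon(1-s^2)+O(\varepsilon^2)$, as $\varepsilon\downarrow0$ we have
\[
\tilde y:=\frac{2\mu_1}{1-\mu_2^2/\beta_2}\to z_0:=\frac{2(1-rs)}{1-s^2},\qquad \tilde s:=\frac{\tilde y\mu_2}{\beta_2}\to sz_0 .
\]
Here $sz_0<1$. Indeed, $(1-s^2)(1-sz_0)=(1-s)^2-2(1-r)s^2$, and
\[
2(1-r)s^2=\frac{2s^2}{1+h^2}(1-h)^2<(1-s)^2 .
\]
For small $\varepsilon$, the point $(1,\tilde s)$ is thus feasible. It maximizes $F_{\tilde y,0}$ with value $\tilde y^2$, so it is $\bar\pi(b^*)$. The definition of $z_0$ gives $1-2rsz_0+s^2z_0^2=(z_0-1)^2$ and $z_0-1=v/(1-s^2)$. Hence, as $\varepsilon\downarrow0$,
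\begin{equation}\label{eq:fallS}
\frac{S(b^*)}{S(x)}\to\frac{\sqrt{1-2rs+s^2}}{1-s^2},\qquad \frac{M(b^*)}{M(x)}\to\frac{2(1-rs)}{1-s^2}.
\end{equation}
As $r\uparrow1$ with $s$ fixed, the first limit tends to $1/(1+s)$. Letting $s\uparrow1$ shows that the second constant in \eqref{eq:main} is sharp. As $s\downarrow0$, the two limits tend to $1$ and $2$, so the third constant is sharp.

For $s=h$, the first limit equals $(1+h^2)^{-1/2}<(1+r^2/4)^{-1/2}\le1-r^2/10$. The last inequality holds at $r^2=0$ and $r^2=1$, and hence in between by convexity in $r^2$. \qed

\subsection{Proof of Theorem~\ref{thm:corr}(i)}

Regard $\pi$, $M$ and $S$ as functions of $y$. They are Lipschitz by Lemma~\ref{lem:curve}. With $\eta:=r^2/(3(1-r^2))$, we first show that
\begin{equation}\label{eq:diff}
M'(y)\ge-\eta,\qquad \frac{S'(y)}{S(y)}\ge-\frac\eta y
\end{equation}
at every $y\in(0,y^*)$ at which $\pi$ is differentiable.

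Fix such a point, and let $k=\kappa(y)$ and $I:=\{i:0<\pi_i(y)<1\}$. For $i\notin I$, the function $\pi_i$ has an extremum at $y$, so $\pi_i'(y)=0$. If $I$ is empty, \eqref{eq:diff} follows. Otherwise, write $\pi=\xi+\zeta$, with $\xi$ supported on $I$ and $\zeta$ on its complement. Set
\[
G:=(k\Sigma+D)_{II},\quad f:=(\Sigma\xi)_I,\quad c:=(\Sigma\zeta)_I,\quad w:=f+c,\quad \chi:=\mu_I\T G^{-1}w .
\]
The first-order condition $y\mu_I=\big((\kappa(y)\Sigma+D)\pi(y)\big)_I$ holds in a neighborhood of our point. Differentiating it gives $G\pi_I'=\mu_I+|\kappa'|w$. Since $G$ is positive definite,
\begin{equation}\label{eq:chi}
M'=\mu_I\T\pi_I'\ge|\kappa'|\chi,\qquad SS'=w\T\pi_I'\ge\chi .
\end{equation}

Because $D$ is diagonal, the first-order condition also reads $y\mu_I=G\xi_I+kc$. Completing the square, and then using $kG^{-1}\preceq(\Sigma_{II})^{-1}$ and $f=\Sigma_{II}\xi_I$, we get
\[
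y\chi=\xi_I\T w+k\,c\T G^{-1}(f+c)\ge\xi_I\T w-\frac k4f\T G^{-1}f\ge\frac34\,\xi\T\Sigma\xi+\xi\T\Sigma\zeta .
\]
Let $s_\xi:=\sqrt{\xi\T\Sigma\xi}$ and $s_\zeta:=\sqrt{\zeta\T\Sigma\zeta}$. By the definition of $r$,
\[
y\chi\ge\tfrac34s_\xi^2-rs_\xi s_\zeta\ge-\tfrac13r^2s_\zeta^2,\qquad S^2\ge s_\xi^2-2rs_\xi s_\zeta+s_\zeta^2\ge(1-r^2)s_\zeta^2 .
\]
Hence $\chi\ge-\eta S^2/y$. Moreover, $|\kappa'|S^2=2(y-M)\le y$ by \eqref{eq:kappa} and \eqref{eq:range}. Together with \eqref{eq:chi}, these bounds prove \eqref{eq:diff}.

We now integrate \eqref{eq:diff}, in the notation of Section~\ref{sec:ineq}. By \eqref{eq:range},
\[
\tilde M\ge M-\eta(\tilde y-y)\ge M-\eta(2\tilde M-M),\qquad\text{so}\qquad \frac{\tilde M}M\ge\frac{1+\eta}{1+2\eta}=1-\frac{r^2}{3-r^2}.
\]
Similarly, $\tilde S/S\ge z^{-\eta}$. We also have $\tilde S/S\ge z/2$ by \eqref{eq:E}. The geometric mean of these two bounds, with weights $1/(1+\eta)$ and $\eta/(1+\eta)$, is $2^{-\eta/(1+\eta)}=2^{-r^2/(3-2r^2)}$. \qed

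\subsection{Proof of Theorem~\ref{thm:char}}

By \eqref{eq:Mq}, the left side of \eqref{eq:two} equals $y[(q-\tilde q)^2+1-\tilde q^2]$. Thus \eqref{eq:two} is exactly \eqref{eq:cons} for $q$, which proves (i).

For the converse, we first realize finitely many consistent values. The idea of building an optimization problem from the inequalities that its solutions must satisfy goes back to revealed preference theory \citep{a67}.

\begin{lemma}\label{lem:finite}
Let $\varphi$ be consistent on $\{z_1<\dots<z_N\}$, with $\varphi_j:=\varphi(z_j)<1$. There are insurers with $N+2$ lines and only one $\beta_i>0$, indexed by large $L$, and points $z_{j,L}<y^*$ such that
\[
\kappa(z_{j,L})=L^{-2j-1},\qquad z_{j,L}\to z_j,\qquad q(z_{j,L})\to\varphi_j,\qquad \sup\kappa=O(L^{-2})
\]
as $L\to\infty$, for $j=1,\dots,N$.
\end{lemma}

\begin{proof}
Put $m_j:=z_j(1+\varphi_j^2)/2$ and $d_j:=z_j\varphi_j$. Define
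\begin{gather*}
\mu:=(m_1,\dots,m_N,1/L,1/L)\T,\qquad D:=\operatorname{diag}(0,\dots,0,z_N^2),\\
\pi\T\Sigma_L\pi:=\sum_{i\le N}L^{2i}\pi_i^2+L^{2N+2}\Big(\pi_{N+1}-\sum_{i\le N}\pi_i\Big)^2+L^{2N+2}\Big(z_N\pi_{N+2}-\sum_{i\le N}d_i\pi_i\Big)^2 .
\end{gather*}
The last two lines hedge the others. Line $N+1$ acts as a shared capacity, and Line $N+2$ carries all the ambiguity. The matrix $\Sigma_L$ is positive definite, and \eqref{eq:viable} holds because $\beta_1=0$. For $L\ge1$ we have $\Sigma_L\succeq L^2\Sigma_1$, so $\sup\kappa=O(L^{-2})$ by Lemma~\ref{lem:curve}.

Fix $j$, and let $k_j:=L^{-2j-1}$. Let $K_j\subset\mathbb R^2$ be the convex hull of the origin and the points $(m_i,d_i)$ with $i\le j$. Define
\[
\psi_j(y):=\max_{(m,d)\in K_j}(2ym-d^2).
\]

\emph{Step 1.} Suppose that $y_L\to y>0$. We claim that $\Psi(y_L,k_j)\to\psi_j(y)$. We also claim that, along the maximizers $\pi=\pi(y_L,k_j)$, every limit point of $(\mu\T\pi,z_N\pi_{N+2})$ is a maximizer for $\psi_j(y)$.

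Every point of $K_j$ has the form $\sum_{i\le j}\pi_i(m_i,d_i)$ with $\pi_i\ge0$ and $\sum_{i\le j}\pi_i\le1$. Set $\pi_i=0$ for $j<i\le N$, and choose $\pi_{N+1}$ and $\pi_{N+2}$ so that the last two squares vanish. This vector is feasible, since $d_i\le z_N$, and it satisfies $k_j\pi\T\Sigma_L\pi\le N/L$. Hence $\liminf\Psi(y_L,k_j)\ge\psi_j(y)$.

Conversely, $\Psi\ge0$ implies that $k_j\pi\T\Sigma_L\pi$ is bounded along the maximizers. Since $k_jL^{2i}\to\infty$ for $i>j$, every limit point has $\pi_i=0$ for $j<i\le N$, and the last two squares vanish there. In particular, $\sum_{i\le j}\pi_i=\pi_{N+1}\le1$. The corresponding limit $(m,d)$ of $(\mu\T\pi,z_N\pi_{N+2})$ therefore lies in $K_j$. Dropping the variance term shows that $\limsup\Psi(y_L,k_j)\le2ym-d^2$ along that subsequence. Both claims follow.

\emph{Step 2.} Condition \eqref{eq:cons} says that
\[
2m-2\varphi_jd\le z_j(1-\varphi_j^2)
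\]
at $(m_i,d_i)$ for $i<j$. The inequality also holds at the origin, and it holds with equality at $(m_j,d_j)$. It therefore holds on $K_j$, where it gives
\[
2z_jm-d^2\le z_j^2-(d-d_j)^2 .
\]
Thus $\psi_j(z_j)=z_j^2$, and $(m_j,d_j)$ is the only maximizer. By the envelope theorem, $\psi_j'(z_j)=2m_j<2z_j$. Hence $\psi_j(y)-y^2$ changes sign strictly at $z_j$.

By Step~1 and the intermediate value theorem, there are points $z_{j,L}\to z_j$ with $\Psi(z_{j,L},k_j)=z_{j,L}^2$. Lemma~\ref{lem:curve} gives $z_{j,L}<y^*$ and $\kappa(z_{j,L})=k_j$. By Step~1 again, the retained premium at $z_{j,L}$ tends to $m_j$. Finally, \eqref{eq:Mq} gives $q(z_{j,L})\to\varphi_j$.
\end{proof}

We now prove (ii). If $\varphi$ is consistent, so is $\lambda\varphi$ for $0<\lambda<1$. We may therefore assume that $\varphi<1$. Extending $\varphi$ to $[c_0,c_1+1]$ by the constant $\varphi(c_1)$ also preserves consistency. Apply Lemma~\ref{lem:finite} to an equally spaced grid from $z_1=c_0$ to $z_N=c_1+1$, with mesh $\omega<1/8$.

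For all large $L$ and every $y\in[c_0,c_1+1/2]$, there is $j<N$ such that
\[
y\le z_{j,L}<z_{j+1,L}\le y+3\omega,\qquad |z_j-y|\le3\omega .
\]
Both $q$ and $\varphi$ are consistent. Hence, uniformly in $y$,
\[
|q(y)-\varphi(y)|\le2\sqrt{3\omega/c_0}+o(1)\qquad(L\to\infty).
\]

To treat $P$, let $\pi=\pi(y,\kappa(y))$ and $\tilde y=z_{j+1,L}$. Subtract $F_{y,\kappa(y)}(\pi)=y^2$ from $F_{\tilde y,k_{j+1}}(\pi)\le\tilde y^2$, and use $\kappa(y)\ge k_j=L^2k_{j+1}$. This gives
\[
(1-L^{-2})\,\kappa(y)\,\pi\T\Sigma_L\pi\le\tilde y^2-y^2\le6\omega(c_1+1).
\]
At the reserve level $Y^{-1}(y)$ we have $2P=q(y)^2-\kappa(y)\pi\T\Sigma_L\pi/y^2$. Thus $2P=q(y)^2+O(\omega)$ there, with a constant that depends only on $c_0$ and $c_1$.

By \eqref{eq:Y}, $x\le Y(x)\le(1+O(L^{-2}))x$. For large $L$, the function $Y$ therefore maps $[c_0,c_1]$ into $[c_0,c_1+1/2]\subset(0,y^*)$, and so $b^*>c_1$. Let $\omega\downarrow0$, choosing $L$ large enough for each $\omega$. Together with \eqref{eq:Mq} and the uniform continuity of $\varphi$, this proves (ii). The final assertion follows because \eqref{eq:cons} is preserved under limits. \qed

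\subsection{Proof of Corollary~\ref{cor:rough}}

(i) The values $\varphi(y)=1$ and $\varphi(\sqrt2\,y)=\sqrt2-1$ satisfy \eqref{eq:cons} with equality. For $\lambda\in(0,1)$ and $i=1,\dots,\ell$, set
\[
\varphi(R^i):=\lambda,\qquad \varphi(\sqrt2R^i):=\lambda(\sqrt2-1).
\]
Then \eqref{eq:cons} holds within each pair. It holds between different pairs once $R$ is so large that $(R/\sqrt2-1)(1-\lambda^2)\ge1$. By Lemma~\ref{lem:finite}, the ratio of the premiums within each pair tends to
\[
\frac{\sqrt2\,\big(1+\lambda^2(\sqrt2-1)^2\big)}{1+\lambda^2}
\]
as $L\to\infty$. This expression tends to $2\sqrt2-2$ as $\lambda\uparrow1$.

(ii) The Weierstrass function $\mathcal W(x):=\sum_{j\ge0}2^{-j/2}\cos(2^jx)$ is H\"older continuous with exponent $1/2$ and has no finite derivative at any point \citep{h16}. For small $\varepsilon>0$, the function $\varphi:=1/2+\varepsilon\mathcal W$ takes values in $[1/4,3/4]$. On $[1,2]$, the right side of \eqref{eq:cons} is then at least $7(\tilde y-y)/32$, while the left side is $O(\varepsilon^2)(\tilde y-y)$. So $\varphi$ is consistent for small $\varepsilon$.

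Apply Theorem~\ref{thm:char}(ii). Since $\varphi>0$, differentiability of either limit at a point would imply that of $\varphi$. A monotone function is differentiable almost everywhere, so neither limit is monotone on any interval. \qed

\section{Conclusion}\label{sec:conc}

With line-specific ambiguity and negative correlation, a better capitalized insurer may retain less in aggregate. Under cheap reinsurance and costless transfers, the effect has exact limits that do not depend on the number of lines. The retained premium can lose at most the fraction $3-2\sqrt2\approx17.2\%$, and the retained volatility at most one half. Two lines suffice to approach each limit. At a fixed hedging index $r$, we have determined the order $r^2$ of the largest falls but not their exact values.

\appendix

\section{Proofs of Lemma~\ref{lem:curve} and Theorem~\ref{thm:verif}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
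For $k>0$, the function $F_{y,k}$ is strictly concave. For $k=0$, it is a sum of functions of one variable, each strictly concave or strictly increasing. The maximizer is therefore unique, and hence continuous. It is nonzero because $\mu_i>0$. By the envelope theorem, $\Psi$ is continuously differentiable, with $\Psi_y=2\mu\T\pi$ and $\Psi_k=-\pi\T\Sigma\pi<0$. Consider
\[
\Phi(y,k):=\frac{\Psi(y,k)}{y^2}=\max_{p\in[0,1/y]^n}\big\{2\mu\T p-p\T(k\Sigma+D)p\big\}.
\]
This function is concave and nondecreasing in $1/y$, strictly decreasing in $k$, and at most $\mu\T\Sigma^{-1}\mu/k$. Moreover, $\Phi(y,0)$ tends to $0$ as $y\to\infty$. By \eqref{eq:viable}, its limit as $y\downarrow0$ exceeds $1$. By concavity, it crosses the level $1$ at exactly one point $y^*$.

The equation $\Phi(y,k)=1$ thus has no solution for $y>y^*$, and it has exactly one solution $\kappa(y)$ for $y\le y^*$. The function $\kappa$ is nonincreasing, is bounded as stated, and vanishes exactly at $y^*$. It is continuous because its graph is closed. The implicit function theorem gives \eqref{eq:kappa}, so $\kappa$ is Lipschitz on compact subsets of $(0,y^*]$.

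Where $k>0$, strong concavity makes $\pi(y,k)$ locally Lipschitz, as one sees by adding the variational inequalities at two parameter values. Near $(y^*,0)$, each coordinate with $\beta_i=0$ equals $1$, because the corresponding partial derivative is positive on the whole cube. The objective is uniformly strongly concave in the other coordinates, so the same argument applies there.

For $y\le y^*/2$, we have $\kappa(y^*/2)\,\pi\T\Sigma\pi\le2y\mu\T\pi$, so $\pi=O(y)$. For small $y$, the constraints $\pi_i\le1$ are thus slack. Then $\pi/y$ maximizes $2\mu\T p-p\T(\kappa(y)\Sigma+D)p$ over $\mathbb R_+^n$, with value $1$. This maximum is strictly decreasing in $\kappa(y)$, so $\kappa(y)$ and $\pi/y$ are constant near $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:verif}]
\emph{Part I: the HJB equation.} We have $g'=g/Y$ and $g''=-\kappa(Y)g/Y^2$. Hence $g$ is increasing, concave and $\mathrm C^2$ on $(0,\infty)$, with $g'>a$ below $b^*$ and $g'=a$ from $b^*$ on. Since $Y$ is linear near $0$, we have $g(0+)=0$. Equation \eqref{eq:hjb} follows from \eqref{eq:reduce}, because $\Psi(y,\kappa(y))=y^2$ for $y\le y^*$ and $\Psi(y,0)<y^2$ for $y>y^*$.

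The vector $\bar\theta$ minimizes $H(\bar\pi,\cdot)$. The function $H(\cdot,\bar\theta)$ is concave, and its gradient at $\bar\pi$ is $\frac g{2Y^2}\nabla F_{Y,\kappa(Y)}(\bar\pi)$. So $\bar\pi$ maximizes it over the cube. For all $\pi$ and $\theta$, we conclude that
\begin{equation}\label{eq:saddle}
H(\pi,\bar\theta)\le0\ \text{ on }(0,\infty),\qquad H(\bar\pi,\theta)\ge0\ \text{ on }(0,b^*].
\end{equation}

\emph{Part II: optimality.} By Lemma~\ref{lem:curve}, $\bar\pi/Y$ is bounded, and so is $\bar\theta$. For any admissible $u$, the distortion $\theta=\bar\theta(X)\mathbf 1_{\{t<\tau\}}$ is therefore admissible. Apply It\^o's formula to $e^{-\delta t}g(X(t))$ under $\mathbb Q^\theta$, stopped at $T$ or on leaving $(1/\ell,\ell)$. Since $g'\ge a$, each dividend payment lowers $g(X)$ by at least $a$ times its amount. Together with $g\ge0$ and the first inequality in \eqref{eq:saddle}, this bounds the expected stopped payoff by $g(x)$. Monotone convergence in $\ell$ and $T$ gives $J_g(x;u,\theta)\le g(x)$.

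Let $u^*$ pay $(x-b^*)^+$ at once, use the retention $\bar\pi(X)$, and reflect $X$ at $b^*$. The coefficients are Lipschitz, so the reflected equation has a strong solution. They are linear near $0$, so this solution stays positive. The functions $g$ and $\bar\pi g'=g\bar\pi/Y$ are bounded on $(0,b^*]$. For any admissible $\theta$, It\^o's formula and the second inequality in \eqref{eq:saddle} show that the expected payoff up to $T$ is at least $g(x)-e^{-\delta T}g(b^*)$. Hence $J_g(x;u^*,\theta)\ge g(x)$, which proves the optimality statements.

\emph{Part III: uniqueness.} Take any solution in the stated class, with level $b$, and define $y(x)$ and $k(x)\ge0$ as before \eqref{eq:reduce}. If $b=0$, then \eqref{eq:hjb} requires $\Psi(x,0)\le x^2$ for all $x>0$, which fails for $x<y^*$. So $b>0$, and $\Psi(y,k)=y^2$ on $(0,b]$. Thus $y'=1+\kappa(y)$ there. Since $y(0+)=0$, this gives $y=Y$ on $(0,b]$. Finally, $k(b)=0$ forces $b=b^*$, and the condition that the derivative equals $a$ at $b^*$ fixes the multiplicative constant.
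\end{proof}

\end{document}
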